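# THE FRANK-WOLFE ALGORITHM FOR CHANNEL CAPACITY: A SHARP UNIFORM RATE

Claude

*Autonomous unpublished manuscript*

## Abstract

This note determines how fast the Frank-Wolfe algorithm, with exact line search, solves the fractional program that defines the capacity of a discrete channel. The objective function may have infinite slopes, and a single step may gain arbitrarily little. We show nevertheless that, on every channel whose matrix has rank $r$, the error after $k$ steps is $O(r/k)$ once $k$ exceeds a constant times $r^2\log^2 r$. The same holds for the relative error. The constants depend only on the ratio of the longest letter duration to the shortest, which is the unit of time. For the absolute error, the order $r/k$ is attained for every $r\ge2$.

## The Problem

A channel is a stochastic matrix $W$ with rows $W_x$, one for each of $n$ input letters. The letter $x$ has duration $t_x>0$. Let $\Gamma$ be the simplex of distributions on the letters, with vertices $e_x$, and let $D(u\|v)=\sum_y u(y)\log(u(y)/v(y))$, with natural logarithms. The problem of Meister and Oettli [12] is to find

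$$(1)\qquad C=\max_{p\in\Gamma}\theta(p),\qquad \theta(p)=\frac{I(p)}{tp},\qquad I(p)=\sum_x p_xD(W_x\|pW).$$

When every $t_x=1$, $C$ is the ordinary Shannon capacity. Rank one gives $C=0$, so there is no loss in assuming that

(A) $\quad 1\le t_x\le\kappa$, and $W$ has rank $r\ge2$ and no zero column.

Mangasarian [11] closes his paper on fractional programming by proposing that the Frank-Wolfe algorithm [6] be applied directly to (1). His convergence criterion requires continuous differentiability on $\Gamma$, which fails whenever $W$ has a zero entry. The usual $O(1/k)$ estimate [6, 8] involves a curvature constant. This constant is infinite in the same case, and it is unbounded even over positive matrices of a fixed size.

We ask whether the proposed method has a rate that does not depend on the transition probabilities. It does. With exact line search, and from any starting point,

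$$C-\theta(p^k)\le c\,\frac{r\min\{1,C\}}{k}\qquad\text{for } k\ge c\,r^2\log^2r .$$

Throughout, $c$ denotes a positive constant that depends only on $\kappa$ and may change from line to line.

The proof rests on three observations. (i) A step reduces the largest slope to zero, while the other slopes can rise only in proportion to its length. (ii) The vectors of slopes lie in a space of dimension at most $r+2$, so a long run of steps that start with large slopes must have a large total length. (iii) Outside a small exceptional set, long steps gain in proportion to their length.

The closest earlier work concerns other objectives with unbounded curvature. Khachiyan [9], and more generally Zhao and Freund [14], analyze the algorithm for logarithmically homogeneous barriers, where each step has a guaranteed gain. For entropy objectives, Krishnan, Lacoste-Julien and Sontag [10] contract the polytope, Hazan et al. [7] smooth the objective, and Vu, Destercke and Pichon [13] start from a positive point. Relative error $O(1/k)$ is known for the Euclidean analogue of (1), the smallest enclosing ball [5]. We know of no earlier rate for the unmodified algorithm on (1) that is uniform in the transition probabilities.

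## One Step of the Algorithm

The one-sided derivative of $\theta$ at $p$ in the direction $e_x-p$ is $G_x(p)/(tp)$, where

$$G_x(p)=D(W_x\|pW)-t_x\theta(p)\in(-\infty,+\infty].$$

The algorithm is as follows.

(B)

1. Start at any $p^0\in\Gamma$.
2. Given $p^k$, choose any letter $x_k$ that attains $g_k=\max_xG_x(p^k)$. The value $+\infty$ is allowed. Stop if $g_k=0$.
3. Put $p^{k+1}=(1-\gamma_k)p^k+\gamma_ke_{x_k}$, where $\gamma_k\in[0,1]$ maximizes $\theta$ on this segment.

After a stop, the sequence is regarded as constant. We write

$$q^k=p^kW,\quad \theta_k=\theta(p^k),\quad \delta_k=\theta_{k+1}-\theta_k,\quad \eta_k=\frac{\gamma_k}{1-\gamma_k},\quad D^k_z=D(W_z\|q^k).$$

When discussing a single step, we drop $k$ and mark quantities after the step by $+$. We also put $f(b)=b\log b-b+1$. Then $D(u\|v)=\sum v\,f(u/v)$ whenever $u$ vanishes outside the support of $v$. The inequalities that we need for $f$ are proved in the Appendix.

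**Lemma 1.** We have $C-\theta_k\le g_k$. If $g_k>0$, then $0<\gamma_k<1$ and

$$(2)\qquad G_{x_k}(p^{k+1})=0,$$

$$(3)\qquad D(q^k\|q^{k+1})=(tp^k)\,\delta_k,\qquad \gamma_kg_k=(tp^{k+1})\,\delta_k+D(q^{k+1}\|q^k),$$

$$(4)\qquad \eta_k\le2\kappa+1,\qquad \eta_k^2\le c\,\delta_k/\theta_{k+1}.$$

*Proof:* The familiar identity $\sum_zu_zD(W_z\|q)=I(u)+D(uW\|q)$, with $0\cdot\infty=0$, gives

$$(5)\qquad \sum_zu_zG_z(p)=(tu)\bigl(\theta(u)-\theta(p)\bigr)+D(uW\|pW)\qquad(u,p\in\Gamma).$$

An optimal $u$ yields the first assertion. The choice $u=p$ yields $\sum_zp_zG_z(p)=0$.

If $g>0$, then $\theta^+>\theta\ge0=\theta(e_x)$. The maximum is therefore interior to the segment, which proves (2). Since $\sum_zp_z^+G_z(p^+)=0$, it follows that $\sum_zp_zG_z(p^+)=0$. Also $\sum_zp_z^+G_z(p)=\gamma g$. Applying (5) to these two sums gives (3).

On the support of $q^+$, put $b=W_x/q^+$. Then

$$(6)\qquad q/q^+=1+\eta(1-b)\le1+\eta .$$

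By (3), Appendix (I) and (2),

$$\kappa\delta\ge D(q\|q^+)\ge\frac{\eta^2}{2(1+\eta)}\sum q^+(b-1)^2\ge\frac{\eta^2}{2(1+\eta)}D(W_x\|q^+)\ge\frac{\eta^2\,\theta^+}{2(1+\eta)}.$$

As $\delta\le\theta^+$, we get $\eta^2\le2\kappa(1+\eta)$, and so $\eta\le2\kappa+1$. The same display now gives the second part of (4). Q.E.D.

A divergence $D_z$ may fall by any amount in a short step, but it can rise only slowly.

**Lemma 2.** Let $g_k>0$ and $D_z^k<\infty$, and put $\ell_k=\log(C/\theta_{k+1})$. Then

$$D_z^{k+1}-D_z^k\le\eta_k\min\Bigl\{1,\ c\,\frac{D_z^k+C}{2+\ell_k}\Bigr\}.$$

*Proof:* Put $a=W_z/q^+$ and $b=W_x/q^+$. By (6), and since $\sum q^+(1-b)=0$,

$$D_z^+-D_z=\sum W_z\log\frac q{q^+}\le\eta\sum W_z(1-b)=\eta\sum q^+(a-1)(1-b).$$

The first bound follows from $\sum W_z(1-b)\le1$.

For the second, apply Appendix (II) with $L=4\kappa+2+\ell/2$. By (2), $\sum q^+f(b)\le\kappa\theta^+$. Hence

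$$D_z^+-D_z\le\eta\bigl(D_z^+/L+4\kappa e^L\theta^+\bigr).$$

Since $\eta/L\le1/2$, this implies

$$D_z^+-D_z\le2\eta\bigl(D_z/L+4\kappa e^L\theta^+\bigr).$$

Finally, $1/L\le2/(2+\ell)$ and $e^L\theta^+=e^{4\kappa+2}Ce^{-\ell/2}\le cC/(2+\ell)$. Q.E.D.

## Sequences Whose Largest Coordinate Is Reset

The next two lemmas do not refer to channels. They concern vectors $P^0,P^1,\dots$ with the following properties.

(C)

1. The $P^k$ are nonnegative and lie in a subspace of $\mathbb R^n$ of dimension at most $d$.
2. The largest coordinate $M_k$ of $P^k$ occurs at an index $x_k$, and $P^{k+1}_{x_k}\le1$.
3. $P^{k+1}\le e^{a_k}P^k$ coordinatewise, where $a_k\ge0$.

The first lemma removes all dependence on the starting vector.

**Lemma 3.** Under (C), $\ \min_{0\le k\le d}M_k\le2^{d+1}e^{a_0+\dots+a_{d-1}}$.

*Proof:* Let $M$ be the minimum, which we may assume positive, and let $E=e^{a_0+\dots+a_{d-1}}$. There is a linear relation $\sum_{k=0}^d\alpha_kP^k/M_k=0$ with $\sum|\alpha_k|=1$. For $k>i$ we have $P^k_{x_i}\le E$. The coordinate $x_i$ of the relation therefore gives

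$$|\alpha_i|\le\sum_{k<i}|\alpha_k|+E/M .$$

By induction $|\alpha_i|\le2^iE/M$, and summing gives $1\le2^{d+1}E/M$. Q.E.D.

**Lemma 4.** Assume (C), let $0<\lambda\le1$, and suppose that $M_k\ge1+\lambda$ for $0\le k\le N$. Then

$$N\le2(d+1)\Bigl[\frac2\lambda\Bigl(\log M_0+\sum_{k<N}a_k\Bigr)+d\log\frac2\lambda\Bigr].$$

*Proof:* Choose a basis of the subspace. This gives points $v_1,\dots,v_n\in\mathbb R^d$, and linear functions on $\mathbb R^d$, again denoted by $P^k$, such that $P^k(v_z)=P^k_z$. Let $K$ be the convex hull of these points, and let $m\le d$ be its dimension. We may assume that $N\ge1$. Then $P^1$ is not constant on $K$, so $m\ge1$. Put $\beta=2/\lambda$, and let $Z_k$ be the mean of $(P^k)^\beta$ over $K$.

Fix $k$ and let $v=v_{x_k}$. Write a uniformly distributed point of $K$ as $\xi=(1-s)v+sw$, where $w$ is the last point of $K$ on the ray from $v$ through $\xi$. Polar coordinates about $v$ show that $s$ is independent of $w$ and has density $ms^{m-1}$ on $[0,1]$.

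Let $k<N$. The function $F=P^k-e^{-a_k}P^{k+1}$ is nonnegative on $K$, and $F(v)\ge M_k-1\ge M_k/\beta$. Hence

$$F(\xi)\ge(1-s)F(v)\ge(1-s)P^k(\xi)/\beta,$$

and so

$$P^{k+1}(\xi)^\beta\le e^{\beta a_k}\,P^k(\xi)^\beta\,e^{-(1-s)}.$$

For fixed $w$, the factor $P^k(\xi)^\beta$ is nonincreasing in $s$, because $v$ maximizes $P^k$ on $K$. The last factor is increasing in $s$, and its mean is at most that of $1-(1-s)/2$, namely $1-1/(2m+2)$. Chebyshev's integral inequality now gives

$$(7)\qquad \log Z_{k+1}\le\log Z_k+\beta a_k-\frac1{2(d+1)}.$$

For $k=N$, we have $P^N(\xi)\ge(1-s)(1+\lambda)\ge1$ whenever $s\le\lambda/2$. Thus $Z_N\ge(\lambda/2)^d$. Since $Z_0\le M_0^\beta$, summing (7) completes the proof. Q.E.D.

The lower estimate of $Z_N$, obtained by shrinking $K$ toward its best point, is the device used by Blum and Kalai [4] for universal portfolios.

## The Total Length of the Steps

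Choose $r$ rows of $W$ that span a parallelepiped of largest volume in the row space. They form a barycentric spanner in the sense of [2]. That is, by Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Their sum $U$ therefore satisfies

$$(8)\qquad W_z\le U\quad\text{for all } z.$$

In particular $U>0$, and $C\le\max_zD(W_z\|U/r)\le\log r$.

**Lemma 5.** Let $0<\lambda\le1/(8\kappa)$ and $0<\sigma<1$. Suppose that $g_j\le4\kappa C\lambda$, and that $g_k\ge2\kappa C\lambda$ for $j\le k<j+N$. Then the sum $T=\sum_{k=j}^{j+N-1}\eta_k$ satisfies

$$T\le c\Bigl(1+N\sigma+r\lambda\log\frac r{\sigma\lambda}\Bigr).$$

*Proof:* Since $g_j$ is finite, $q^j$ is positive, and so is every later $q^k$. Also $C-\theta_j\le4\kappa C\lambda\le C/2$. By (4), the sums over the $N$ steps satisfy

$$(9)\qquad \sum\delta_k\le4\kappa C\lambda,\qquad\sum\eta_k^2\le c\lambda .$$

Put $\nu=\sigma\lambda/(48r)$. Call a step a *jump* if

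$$\gamma W_x(y)>q(y)+\nu U(y)\quad\text{for some } y.$$

We treat three kinds of steps, using $\eta=\gamma(1+\eta)\le c\gamma$.

*Steps with $\gamma<\sigma$.* These contribute at most $cN\sigma$ to $T$.

*Steps with $\gamma\ge\sigma$ that are not jumps.* Let $Y=\{y:\gamma W_x(y)>2q(y)\}$. Outside $Y$ we have $q^+\le3q$, so Appendix (I) gives

$$q\,f(q^+/q)\le(q^+-q)^2/q\le6\,q^+f(q/q^+).$$

On $Y$ we have $\gamma W_x\le2\nu U$, and therefore $2q<q^+\le\min\{W_x,\,3\nu U\}$. Consequently

$$(10)\qquad D(q^+\|q)\le6D(q\|q^+)+3\nu\sum_YU\log\frac{W_x}q .$$

For any letter $z$, the ratio $b=\max\{W_z,W_x\}/q$ exceeds $2$ on $Y$. By Appendix (I),

$$\sum_YW_z\log\frac{W_x}q\le\sum_Yq\,b\log b\le4(D_z+D_x)\le8(g+\kappa C)\le\frac{8g}\lambda .$$

Since $U$ is a sum of $r$ rows, the last term of (10) is at most $24\nu rg/\lambda=\sigma g/2\le\gamma g/2$. It now follows from (3) that $\gamma g\le14\kappa\delta$. Thus $\gamma\le7\delta/(C\lambda)$, and by (9) these steps contribute at most $c$ to $T$.

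*Jumps.* For a positive vector $u$, let $B(u)$ be the set of vectors $v$ in the row space of $W$ with $|v|\le u$ coordinatewise. This is an $r$-dimensional convex body. If $w\ge0$ lies in the row space, then

$$B(u+w)\supset B(u)+[-w,w].$$

If in addition $w(y)>u(y)$ for some $y$, then every chord of $B(u)$ parallel to $w$ is shorter than the segment $[-w,w]$. In that case $B(u+w)$ has at least twice the volume of $B(u)$.

Apply this to $u^k=q^k+\nu U$, for which

$$u^{k+1}\ge(1-\gamma_k)(u^k+\gamma_kW_{x_k}),\qquad 1-\gamma_k\ge e^{-\eta_k}.$$

Each step multiplies the volume of $B(u^k)$ by at least $e^{-r\eta_k}$, and each jump multiplies it by at least twice that factor. By (8), $\nu U\le u^k\le(1+\nu)U$. The number $J$ of jumps therefore satisfies

$$J\log2\le r(T+\Lambda),\qquad\Lambda=\log(1+1/\nu)\ge1 .$$

By (9) and the Cauchy-Schwarz inequality, the jumps contribute at most

$$\sqrt{c\lambda r(T+\Lambda)}\le T/2+1+c\,r\lambda\Lambda .$$

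Adding the three contributions proves the lemma. Q.E.D.

## The Rate of Convergence

We can now assemble the preceding lemmas.

**Uniform Rate for Channel Capacity:** Assume (A). There is a constant $c$, depending only on $\kappa$, with the following property. For every run of algorithm (B) and every $\varepsilon>0$, we have $g_k\le\varepsilon$ for some

$$(11)\qquad k\le c\Bigl(\frac{r\min\{1,C\}}\varepsilon+r^2\log^2r\Bigr).$$

Consequently, with the same $c$,

$$(12)\qquad C-\theta_k\le\frac{2c\,r\min\{1,C\}}k\qquad\text{for all } k\ge2c\,r^2\log^2r .$$

*Proof:* At a stop $g_k=0$, so we need only count the steps taken before stopping.

*Infinite slopes.* The support of $q^k$ never shrinks, and it contains the supports of all the rows already chosen. If $g_k=\infty$, then each of $W_{x_0},\dots,W_{x_k}$ has a positive entry where all its predecessors vanish. These rows are linearly independent. Hence $g_k<\infty$ and $q^k>0$ for $k\ge r$.

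*Verification of (C).* For $k\ge r$, put

$$P_z^k=1+\frac{G_z(p^k)}{2\kappa C},\qquad\text{so that}\qquad M_k=1+\frac{g_k}{2\kappa C}.$$

We have

$$G_z(p^k)=\sum_yW_z(y)\log W_z(y)-\sum_yW_z(y)\log q^k(y)-t_z\theta_k,$$

and the constant vector $1$ is the sum of the columns of $W$. The $P^k$ therefore lie in the span of these columns and two further fixed vectors. We may take $d=r+2$.

By (2), $P^{k+1}_{x_k}=1$. Moreover $P_z^k\ge1/2$ and $D_z^k+C\le2\kappa C\,P_z^k$. Since $\theta_k$ increases, Lemma 2 gives (C3) with

$$a_k=c\,\eta_k\min\Bigl\{\frac1C,\ \frac1{2+\ell_k}\Bigr\}.$$

Put $\mu=\min\{1,1/C\}$, so that $a_k\le c\mu\eta_k$. The function $s\,(2+\log(C/s))^2$ increases on $(0,C]$. Hence, by (4),

$$(13)\qquad\sum_ka_k^2\le c\sum_k\frac{\delta_k}{\theta_{k+1}(2+\ell_k)^2}\le c\int_0^C\frac{ds}{s\,(2+\log(C/s))^2}\le c .$$

*The first stage.* By Lemma 3, $\log M_j\le cr$ for some $j$ with $r\le j\le2r+2$. Let $\lambda_0=1/(4\kappa)$. If $M_k\ge1+\lambda_0$ for $j\le k\le j+N$, then Lemma 4 and (13) give

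$$N\le cr\bigl(r+\sqrt N\bigr).$$

Thus $N\le cr^2$, and $M_k\le1+\lambda_0$ for some $k$ with $r\le k\le cr^2$.

*The later stages.* Let $\lambda\le\lambda_0/2$. Suppose that $M_j\le1+2\lambda$, and that $M_k\ge1+\lambda$ for $j\le k\le j+N$. By Lemmas 4 and 5,

$$N\le\frac{c\,r\mu}\lambda\Bigl(1+N\sigma+r\lambda\log\frac r{\sigma\lambda}\Bigr)+c\,r^2\log\frac1\lambda .$$

Take $\sigma$ to be a sufficiently small constant times $\lambda/r$. The term containing $N\sigma$ is then at most $N/2$, and

$$N\le c\Bigl(\frac{r\mu}\lambda+r^2\log\frac r\lambda\Bigr).$$

We sum this estimate over the thresholds $\lambda_0/2,\lambda_0/4,\dots$. It follows that, for any $\lambda\le\lambda_0$, we have $M_k\le1+\lambda$ for some

$$k\le c\Bigl(\frac{r\mu}\lambda+r^2\log^2\frac r\lambda\Bigr).$$

Put $s=\mu/(r\lambda)$. Since $C\le\log r$, we have $\mu\ge1/r$, and so $r/\lambda\le r^3s$. Therefore $\log^2(r/\lambda)\le c(\log^2r+s)$. As $r^2s=r\mu/\lambda$, the bound becomes

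$$k\le c\,(r\mu/\lambda+r^2\log^2r).$$

The choice $\lambda=\min\{\lambda_0,\ \varepsilon/(2\kappa C)\}$ proves (11).

Finally, $C-\theta_k$ is nonincreasing and is at most $g_k$. Hence (12) follows from (11) with $\varepsilon=2cr\min\{1,C\}/k$. Q.E.D.

*Remark:* The algorithm computes $g_k$, and $\theta_k\le C\le\theta_k+g_k$. Thus (11) also bounds the number of steps needed to certify a given accuracy.

## Channels That Attain the Rate

**Lower Bound:** There is an absolute constant $c_0>0$ with the following property. For every $r\ge2$, there are a channel of rank $r$, with $r+1$ letters of unit duration, and a positive starting point, from which every run of (B) satisfies

$$C-\theta_k\ge\frac{c_0\,r}{k+r}\qquad\text{for all } k\ge0 .$$

*Proof:* There are $r$ outputs. The letters $1,\dots,r$ are transmitted without noise, and the row of the letter $0$ is the uniform distribution $u$. Then $C=\log r$, and the error at $p$ is

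$$h=C-\theta(p)=\alpha+D(q\|u),\qquad\text{where }\alpha=p_0\log r .$$

Let $A=4e^4$. Start with $\alpha=1/(32A^2)$ and $p_1=\dots=p_r$. Then $q=u$ and $h=\alpha$ initially, and $e^h\le2$ throughout.

Since $D(u\|q)<\max_y\log(1/q(y))$, the letter $0$ is never chosen. The algorithm chooses a letter $x\ge1$ with the largest value of

$$z_x=1-q(x)e^{\theta}.$$

These $r$ numbers are initially nonnegative, and their mean is $1-e^{-h}\le h$.

By (2), a step makes $z_x$ zero. It multiplies every other $1-z_y$ by $(1-\gamma)e^\delta$. This factor lies in $[1-\gamma,1]$, because $\delta=D(q\|q^+)\le-\log(1-\gamma)$. The $z_y$ therefore remain nonnegative, and each rises by at most $\gamma$. Further, $q(x)\le1/2$ and

$$\gamma\,(1-q(x))=e^{-\theta^+}-q(x)\le e^{-\theta}z_x\le2z_x/r .$$

Hence $\gamma\le4z_x/r$.

Consider a block of $r$ steps that begins with the values $h,\alpha$ and ends with $h',\alpha'$. Let $S_i$ be the sum of its first $i$ step lengths. If the letter of step $i+1$ has not yet been used in the block, let $\zeta_i$ be its $z$-value at the start of the block. Otherwise let $\zeta_i=0$. Then

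$$S_{i+1}\le S_i+\frac4r(S_i+\zeta_i),\qquad\sum_i\zeta_i\le rh,$$

so that $S_r\le Ah$.

At the end of the block, every $z_y$ is at most $S_r$. This is clear if all $r$ letters were chosen. If not, some letter was chosen for a second time at a step $i+1$. Just before that step, its $z$-value was the largest and was at most $S_i$, which again gives the assertion.

Now $rq(y)=e^{h'}(1-z_y)$ has mean $1$. Hence $|rq(y)-1|\le2S_r$, and $D(q\|u)\le4S_r^2$ by Appendix (I). Also, the block multiplies $p_0$ by at least $1-S_r$. We obtain

$$\alpha'\ge\alpha(1-Ah),\qquad h'\le\alpha'+4A^2h^2 .$$

Suppose that $h\le2\alpha$, as is true initially. Since $\alpha\le1/(32A^2)$, we have $4A^2h^2\le\alpha/2\le\alpha'$. Therefore $h'\le2\alpha'$, and

$$\frac1{\alpha'}\le\frac1{\alpha(1-2A\alpha)}\le\frac1\alpha+4A .$$

By induction over the blocks, $C-\theta_k\ge1/(32A^2+4A\lceil k/r\rceil)$. Q.E.D.

For each fixed $\kappa$, and in the range of (12), the worst absolute error over channels of rank $r$ and starting points is thus of order exactly $r/k$.

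## Remarks

The step rule in [11] is more liberal than (B3). It accepts any point of $\Gamma$ that gains at least a fixed fraction of the best gain on the segment. That rule has no uniform rate, even for $3\times3$ channels and even when the fraction is $1$.

To see this, take unit durations and the rows

$$(1,0,0),\qquad(0,1,0),\qquad\bigl(\tfrac{1-s}2,\tfrac{1-s}2,s\bigr).$$

At $p=(v,1-v,0)$, with $1/5\le v\le1/4$, the objective equals the binary entropy $H(v)$. For $s>0$, only the third letter has infinite slope, so it is chosen. Let $\omega(s)$ be the largest gain on the corresponding segments. For $s=0$, the slope toward the third letter is at most $\log(5/4)-H(1/5)<0$. Concavity and uniform continuity of $I$ then give $\omega(s)\to0$ as $s\to0$.

Since $H'>1$ on $[1/5,1/4]$, the rule permits the iterates $v_k=1/5+k\omega(s)$ for $k\le1/(20\omega(s))$. Their errors are at least $\log2-H(1/4)>1/8$. Thus (12) cannot be deduced from the gains of single steps. It depends on the iterates retaining the small probabilities that earlier steps have placed on rare outputs.

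For unit durations and a uniform start, the Arimoto-Blahut algorithm [1, 3] has absolute error at most $(\log n)/k$. This is a better absolute bound than $r/k$ unless $n$ is exponential in $r$. On the other hand, (12) is independent of $n$, and it also bounds the relative error. Suppose that each output is erased with probability $1-s$. All the divergences are multiplied by $s$, while the rank and the iterates of (B) are unchanged. The Arimoto-Blahut step, which multiplies $p_x$ by $e^{D_x}$ and normalizes, tends to the identity as $s\to0$. It therefore has no uniform bound on the relative error.

Two questions remain open. Our example has relative error of order at least $r/(k\log r)$ for $k\ge r$, so the relative bound in (12) is shown to be sharp only up to a factor $\log r$. We also do not know how far the threshold $r^2\log^2r$ can be lowered.

## Appendix

(I) For $b\ge0$,

$$\frac{(b-1)^2}{2\max\{1,b\}}\le f(b)\le(b-1)^2 .$$

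For $b\ge2$, $\ b\log b\le4f(b)$.

(II) For $a,b\ge0$ and $L\ge1$, $\ (a-1)(1-b)\le f(a)/L+4e^Lf(b)$.

*Proof:* (I) The lower bound follows from Taylor's formula, since $f(1)=f'(1)=0$ and $f''(b)=1/b$. The upper bound follows from $\log b\le b-1$. The function $4f(b)-b\log b=3b\log b-4b+4$ is positive at $b=2$ and increases thereafter.

(II) Put $s=1-b\le1$. The maximum of $(a-1)s-f(a)/L$ over $a\ge0$ occurs at $a=e^{Ls}$ and equals

$$R=(e^{Ls}-1-Ls)/L .$$

If $0\le s\le1$, the exponential series and (I) give $R\le e^Ls^2\le2e^Lf(b)$. If $s<0$, then $R\le L\min\{s^2,|s|\}\le4Lf(b)$, again by (I). Q.E.D.
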